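\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\Psp}{\Phi_{\mathrm{sp}}}
\newcommand{\tr}{\tilde\rho}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Spectral Cuts under One-Sided Hypotheses:\\
Density Cheeger-Buser with Either Sign of Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu, Miller and Walkington proved that the weighted spectral cut of a density
$\rho$ on $\R^d$ has small weighted isoperimetry, provided that $\log\rho$ is
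nearly constant on balls whose radius is the weight. Their proof rests on the
Buser inequality $\lambda_2\lesssim d(\Phi+\Phi^2)$, where $\Phi$ is the
isoperimetric constant.

We show that ``nearly constant'' can be weakened to ``nearly concave \emph{or}
nearly convex'', with the choice varying from ball to ball. With concave balls
only, which includes their setting, the factor $d$ disappears. Convex balls have
a curvature bound opposite to the classical one. When $\log\rho+|x|^2/2$ is
convex and $\Phi\le1$, we prove $\lambda_2\lesssim\Phi\sqrt{d+\log(1/\Phi)}$. The
logarithm is necessary, and a lattice construction shows that $\sqrt d$ is
optimal up to a factor $\log^2d$.

As a consequence, \emph{unweighted} spectral cuts have an isoperimetry guarantee
on every distribution observed with Gaussian noise. On any mixture of $k$ unit
Gaussians, in any dimension, the spectral cut is within a factor
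$O(k\sqrt{k+\log(1/\Phi)})$ of optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

Two-way spectral clustering~\cite{SM} splits a data set by thresholding an
eigenvector of a graph Laplacian. For a large sample from a probability density,
its counterpart is the \emph{spectral cut} of a density, obtained by
thresholding an eigenfunction~\cite{GS}. One would like this cut to have a
surface area to volume ratio close to the smallest possible value $\Phi$.

Cheeger's inequality bounds the ratio in terms of the eigenvalue $\lambda_2$. A
guarantee in terms of $\Phi$ needs the converse, a Buser inequality, which is
false for general densities. Chu, Miller and Walkington~\cite{CMW} obtained one
by weighting the problem with an $L$-Lipschitz function $R$ such that $\rho$
changes by at most a factor $C$ on each ball $B(x,R(x))$. Their main theorem
bounds the weighted isoperimetry of the weighted spectral cut by
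\begin{equation}\label{eq:cmw}
O_C\big(\sqrt{d(L+1)\Phi}+\sqrt d\,\Phi\big).
\end{equation}
Their hypothesis forces $R$ to be small wherever $\log\rho$ is steep. So the
unweighted case $R=1$, which models the usual algorithm, excludes every finite
mixture of Gaussians.

\medskip\noindent\textbf{Our Contribution:}
We allow $\log\rho$ to be arbitrarily steep, and control its bending in only one
direction on each ball. This improves the main theorem of~\cite{CMW} in three
ways.
\begin{enumerate}
\item \emph{A weaker hypothesis.} On each ball, $\log\rho$ may be close to a
semiconcave function or to a semiconvex one. The semiconvex case is the main new
result. It allows $R=1$ for all Gaussian mixtures.
\item \emph{The right power of the dimension.} Under the hypothesis
of~\cite{CMW}, the bound~\eqref{eq:cmw} holds with $d$ deleted. With semiconvex
balls the Buser inequality has a factor $\sqrt d$, and this power cannot be
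lowered.
\item \emph{A nearly linear guarantee.} When a higher eigenvalue is bounded
below, as it is for mixtures, $\sqrt\Phi$ improves to $\Phi$ up to a logarithm.
This comes from combining our Buser inequality with the improved Cheeger
inequality of~\cite{KLLOT}.
\end{enumerate}
As in~\cite{CMW}, all results concern the density itself. We do not prove
convergence of an algorithm run on samples.

\subsection{Road Map}
The rest of this section has definitions, statements and earlier work.
Section~\ref{sec:1d} treats a model case on the line, Section~\ref{sec:tech}
outlines the general argument, and Section~\ref{sec:open} lists open questions.
Appendix~\ref{app:lower} proves the lower bounds. Appendix~\ref{app:spectral}
deduces the spectral cut results from the Cheeger and Buser inequalities, which
are proved in Appendices~\ref{app:cheeger} and~\ref{app:buser}.

\subsection{Definitions}
Throughout, $\rho:\R^d\to[0,\infty)$ is a Borel probability density,
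$\mu=\rho\,dx$, and $R:\R^d\to[0,\infty)$ is Lipschitz with
$\mu(R=0)=0$.\footnote{Otherwise the problem is degenerate. A compact
$A\subset\{R=0\}$ with $0<\mu(A)<1$ has weighted boundary zero, and the Rayleigh
quotient of $(1-\dist(\cdot,A)/\epsilon)_+$ tends to zero.} Let $\Omega$ be the
interior of $\{R\rho>0\}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide
only absolute constants.

\begin{defn}
For a Borel set $A$, let $\Per(A)=\int_{\partial A\cap\Omega}R\rho\,d\Hd$. If
$0<\mu(A)<1$, the \textbf{isoperimetry} of $A$ is
\[
\Phi(A)=\frac{\Per(A)}{\min(\mu(A),1-\mu(A))}.
\]
The \textbf{isoperimetric constant} is $\Phi=\inf_A\Phi(A)$.
\end{defn}

\begin{defn}
A \textbf{test function} is a continuous
$u\in W^{1,1}_{\rm loc}(\Omega)\cap L^2(\mu)$ whose energy
$\En(u)=\int_\Omega R^2|\nabla u|^2d\mu$ is finite. The \textbf{$k$th
eigenvalue} $\lambda_k$ is the infimum, over $k$-dimensional spaces of test
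functions, of the largest value of $\En(u)/\int u^2d\mu$ on the space. In
particular $\lambda_2=\inf_u\En(u)/\Var_\mu(u)$.
\end{defn}

\begin{defn}
Let $u$ be any test function with $\En(u)/\Var_\mu(u)\le2\lambda_2$, for example
a fundamental eigenfunction when one exists. The isoperimetry of its
\textbf{spectral cut} is $\Psp=\inf_t\Phi(\{u\ge t\})$.
\end{defn}

In the notation of~\cite{CMW}, these are $\Phi_{\rho,R\rho}$,
$\lambda_2^{\rho,R^2\rho}$ and the $(\rho,R^2\rho,R\rho)$ spectral cut.
\textbf{Unweighted} means $R=1$. Our hypothesis is the following.

\begin{defn}\label{def:one}
Let $C\ge1$ and $L,\kappa\ge0$. Let $B_x$ be the open ball of radius $R(x)/(2L)$
about $x$, or $\R^d$ if $L=0$. The pair $(\rho,R)$ is
\textbf{$(C,L,\kappa)$ one-sided} if $R$ is $L$-Lipschitz and, whenever
$R(x)\rho(x)>0$, there is $\phi_x:B_x\to[-\infty,\infty)$ with
\[
e^{\phi_x}\le\rho\le Ce^{\phi_x}\quad\text{on }B_x,
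\]
for which at least one of the following holds.
\begin{itemize}
\item \textbf{Concave ball:} $y\mapsto\phi_x(y)-\kappa^2|y|^2/(2R(x)^2)$ is
concave.
\item \textbf{Convex ball:} $y\mapsto\phi_x(y)+\kappa^2|y|^2/(2R(x)^2)$ is
finite and convex.
\end{itemize}
A ball of both kinds is counted as concave.
\end{defn}

\subsection{Main Theorems: Spectral Cuts and Cheeger-Buser for One-Sided Densities}
For a $(C,L,\kappa)$ one-sided pair, put
$\ell=\log\big(e+(\kappa+L)\sqrt d/\Phi\big)$ and
\begin{equation}\label{eq:H}
\Lambda=CH\Phi+C^2\Phi^2,\qquad
H=\begin{cases}
\kappa+L&\text{if all balls are concave,}\\
(\kappa+L\sqrt\ell)\sqrt{d+\ell}&\text{otherwise.}
\end{cases}
\end{equation}
If $\Phi=0$, put $\Lambda=0$.

\begin{thm}[Weighted Spectral Cut]\label{thm:cut}
If $(\rho,R)$ is $(C,L,\kappa)$ one-sided, then for each $k\ge2$,
\[
\Phi\le\Psp\lesssim\min\Big\{\sqrt\Lambda,\ \frac{k\Lambda}{\sqrt{\lambda_k}}\Big\}.
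\]
The second entry is omitted if $\lambda_k=0$.
\end{thm}

\begin{thm}[One-Sided Cheeger-Buser]\label{thm:buser}
If $(\rho,R)$ is $(C,L,\kappa)$ one-sided, then
\[
\Phi^2/4\le\lambda_2\lesssim CH\Phi+C^2\Phi^2 .
\]
\end{thm}

The two main theorems of~\cite{CMW} follow, without their dimension factors.

\begin{cor}\label{cor:cmw}
Let $R$ be $L$-Lipschitz, and suppose that $\rho(y)\le C\rho(z)$ for all $x$ and
all $y,z\in B(x,R(x))$. Then
\[
\lambda_2\lesssim C(L+1)\Phi+C^2\Phi^2,\qquad
\Psp\lesssim\sqrt{C(L+1)\Phi}+C\Phi .
\]
\end{cor}
\begin{proof}
The constant functions $\phi_x=\log\inf_{B_x}\rho$ show that the pair is
$(C,L+1,0)$ one-sided, with all balls concave.
\end{proof}

Convex balls do cost the extra factors in~\eqref{eq:H}.

\begin{thm}[Lower Bounds]\label{thm:lower}
Take $R=1$.
\begin{enumerate}
\item[(a)] There are mixtures of two unit Gaussians on $\R$ with $\Phi\to0$ and
$\lambda_2\gtrsim\Phi\sqrt{\log(1/\Phi)}$.
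\item[(b)] There are $(1,1,0)$ one-sided densities on $\R$ with $\Phi\to0$ and
$\lambda_2\gtrsim\Phi\log(1/\Phi)$.
\item[(c)] For arbitrarily large $d$ there is a density on $\R^d$ with
$\log\rho+|x|^2$ convex, $d^{-3}\lesssim\Phi\le1$, and
$\lambda_2\gtrsim\Phi\sqrt d/\log^2d$.
\end{enumerate}
In (a) and (c), adding one Gaussian coordinate of variance at least $1$ gives a
density whose fundamental eigenfunction has $\Psp^2$ at least a constant times
the stated lower bound for $\lambda_2$.
\end{thm}

\subsubsection{Consequences for Continuous Spectral Clustering}
In the next two statements all quantities are unweighted.

\begin{cor}[Gaussian Noise]\label{cor:noise}
Let $\rho=\nu*N(0,I)$, where $\nu$ is any probability measure on $\R^d$. Then
$\Phi\le1$ and
\[
\lambda_2\lesssim\Phi\sqrt{d+\log(1/\Phi)},\qquad
\Psp\lesssim\sqrt\Phi\,\big(d+\log(1/\Phi)\big)^{1/4}.
\]
\end{cor}

\begin{cor}[Mixtures]\label{cor:mix}
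Let $\rho$ be a mixture of $k$ components, with arbitrary weights and centers.
\begin{enumerate}
\item[(a)] If the components are Gaussians with covariances between $I$ and
$\tau^2I$, then
\[
\Psp\lesssim k\tau\sqrt{d+\log(1/\Phi)}\cdot\Phi .
\]
When $\tau=1$, one may replace $d$ by $\min(d,k)$.
\item[(b)] If the components are proportional to $e^{-|x-a_i|}$, then
$\Psp\lesssim\min(\sqrt\Phi,\,k\sqrt d\,\Phi)$.
\end{enumerate}
\end{cor}

The continuous form of normalized Shi-Malik clustering on $\rho$ is the
unweighted spectral cut of $\rho^2$~\cite{GS,CMW}. A product of two Gaussian
densities is a multiple of a Gaussian density. So Corollaries~\ref{cor:noise}
and~\ref{cor:mix}(a) apply to $\rho^2$ as well, after normalizing and dilating
by $\sqrt2$, with $k^2$ in place of $k$.

\subsection{Past Work and Contributions}
\subsubsection{Spectral Clustering of Densities and Mixtures}
The closest work is~\cite{CMW}, which extends a result of~\cite{CMWW} on
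Lipschitz densities. We take the weighted framework from these papers. For
Laplace mixtures,~\cite{CMW} gives $\Psp\lesssim\sqrt{d\Phi}$. For Gaussian
mixtures it notes that $\lambda_2\lesssim d\Phi+\Phi^2$ fails without weights,
and proposes reweighting. Corollary~\ref{cor:noise} shows that the failure is by
at most a factor $\sqrt{\log(1/\Phi)}$. Liehr~\cite{Liehr} determines the
optimal cuts of a mixture of two Gaussians.

The inequality $\Psp\lesssim k\lambda_2/\sqrt{\lambda_k}$ is due to Kwok, Lau,
Lee, Oveis Gharan and Trevisan~\cite{KLLOT} for graphs, and to Liu~\cite{Liu}
for closed weighted manifolds. The lower bound on $\lambda_{k+1}$ for a mixture
of $k$ components appears in~\cite{KLV}. We repeat their arguments in our
setting and claim no novelty for them.

\subsubsection{Cheeger and Buser Inequalities}
\textbf{With Curvature Bounded Below:} Buser~\cite{Buser} reversed Cheeger's
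inequality~\cite{Cheeger} under a lower Ricci bound. Ledoux's dimension-free
version~\cite{Ledoux} gives $\lambda_2\lesssim\kappa\Phi+\Phi^2$ when
$\nabla^2\log\rho\preceq\kappa^2I$; see~\cite{Milman} for consequences
and~\cite{DM,Sharp} for sharp constants. Up to constants, this is the concave
case of Theorem~\ref{thm:buser} with $L=0$. Shi and Wu~\cite{SW} prove weighted
isoperimetric inequalities under variable lower curvature bounds. For a Gaussian
mixture, Ledoux's $\kappa$ can be as large as the diameter of the set of
centers, as happens for a long ring of overlapping components.

\medskip\noindent\textbf{With Curvature Bounded Above:} We know of no earlier
Buser inequality that assumes only $\nabla^2\log\rho\succeq-\kappa^2I$. This
condition is central to the work of Eldan and Lee~\cite{EL} on Talagrand's
convolution conjecture. Our use of a Gaussian shifted along the gradient is
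similar in spirit to their perturbation argument.

\medskip\noindent\textbf{By Transport:} Displacement interpolation~\cite{McCann}
was used to prove local Poincar\'e inequalities in~\cite{LV,Rajala}. Under lower
curvature bounds, Klartag~\cite{Klartag} proves the Buser-Ledoux inequality by
transport, and~\cite{CF,DF} relate the area of an interface to the cost of
transport across it. Our Lemma~\ref{lem:sep} is a local, multiscale use of these
ideas.

\section{A simple proof of the convex case in one dimension}\label{sec:1d}
This section shows where the logarithm comes from. Let $d=1$ and $R=1$, and let
$\log\rho+x^2/2$ be convex. Suppose that the cut at $0$ has
$p=\mu([0,\infty))\le1/2$ and isoperimetry $\varphi=\rho(0)/p\le1/10$.

If $\log\rho$ has slope $g\ge0$ at $y\ge0$, then
$\rho(y+h)\ge\rho(y)e^{gh-h^2/2}$. Integrating over $h\ge0$ gives
$p\ge\rho(y)e^{g^2/2}$. So wherever $\rho(y)\ge\rho(0)$, the slope is at most
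$M=\sqrt{2\log(1/\varphi)}$. It follows that $\rho\le e\rho(0)$ on $[0,1/M]$.
The ramp $u(x)=\min(1,Mx_+)$ has energy at most $eM\rho(0)$, and variance at
least $\frac12(p-e\rho(0)/M)\ge p/4$. Therefore
\[
\lambda_2\le4e\,\varphi\sqrt{2\log(1/\varphi)} .
\]

\section{Technique for one-sided Cheeger-Buser in $d$ dimensions}\label{sec:tech}
Fix a cut $A$ and a slope $M$. We delete a set of mass $O(C\Per(A)/M)$ so that
the remaining parts of the two sides are at distance about $R/M$. A ramp across
the gap then has energy $O(CM\Per(A))$. The deleted mass is bounded using flows,
since a flow of low congestion cannot carry much mass across a small cut.

Every point is \emph{flat} or \emph{steep}. Near a flat point, $\rho$ is
log-concave along short segments, up to a constant factor. Optimal transport
turns any short-range matching from flat points of $A$ to the complement into a
flow of congestion $O(C/M)$. So all such matchings are small, and by max-flow
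min-cut duality a small set meets all the close pairs. The dimension plays no
role here.

Steep points occur only in convex balls. As in Section~\ref{sec:1d}, a steep
slope has to continue uphill for a long way. We send the steep mass uphill and
spread it by a Gaussian as it moves. The spreading prevents mass from different
points from piling up, and it is the only step that costs $\sqrt d$. At the end
this mass is a tiny fraction of the ambient density. Either it was a tiny
fraction of $\mu(A)$, or much of it has crossed the cut.

\section{Conclusion and Open Questions}\label{sec:open}
One inequality now covers the densities of~\cite{CMW}, log-concave densities
($L=\kappa=0$ gives $\lambda_2\asymp\Phi^2$), and Ledoux's setting. This answers
the Euclidean part of the first question in~\cite{CMW}. The same inequality
covers the opposite curvature bound.

\medskip\noindent\textbf{Dimension Dependence under Gaussian Noise.} The density
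in Theorem~\ref{thm:lower}(c) is not a Gaussian convolution. What is the best
dependence on $d$ in Corollary~\ref{cor:noise}?

\medskip\noindent\textbf{Finite Samples.} How many samples does a suitably
regularized spectral algorithm need to attain the guarantee of
Corollary~\ref{cor:mix}?

\appendix
\section{Densities for which the Extra Factors are Necessary}\label{app:lower}
We prove Theorem~\ref{thm:lower}. A measure has \emph{Poincar\'e constant} at
most $P$ if $\Var f\le P\int|\nabla f|^2$ for all $f$, with both sides taken in
that measure. This property passes to products with the same $P$.

\subsection{The Logarithms}
For an even density on $\R$, Muckenhoupt's inequality~\cite{Muck} gives
\[
1/\lambda_2\le4\sup_{x>0}\ \mu([x,\infty))\int_0^x\frac{dy}{\rho(y)} .
\]
Let $D\to\infty$. For (a), take $\rho=\frac12N(-D,1)+\frac12N(D,1)$. The cut at
$0$ gives $\Phi\lesssim e^{-D^2/2}$. Also
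$\int_0^D1/\rho\lesssim\int_0^De^{y^2/2}dy\lesssim e^{D^2/2}/D$, and
$\mu([x,\infty))\int_D^x1/\rho\lesssim1$ for $x>D$. Thus
$\lambda_2\gtrsim De^{-D^2/2}\gtrsim\Phi\sqrt{\log(1/\Phi)}$, because the last
expression is increasing for small $\Phi$.

For (b), take $\rho\propto\min(e^{D(|x|-1)},e^{1-|x|})$. An open interval of
length $1$ contains at most one corner of the piecewise linear function
$\log\rho$, so $\rho$ is $(1,1,0)$ one-sided. Here $\Phi\lesssim e^{-D}$,
$\int_0^11/\rho\lesssim e^D/D$, and $\mu([x,\infty))\int_1^x1/\rho\lesssim1$ for
$x>1$. Thus $\lambda_2\gtrsim De^{-D}\gtrsim\Phi\log(1/\Phi)$.

\subsection{The Dimension}
For (c), we build a periodic semiconvex function on $\R^m$ that changes by a
constant over distances of order $m^{-1/2}$. We then take $O(\log m)$
independent copies. Let $m$ be large.

\medskip\noindent\textbf{Step 1: a periodic function.}
The Minkowski-Hlawka theorem gives a lattice in $\R^m$ of covolume $1$ whose
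shortest nonzero vector has length $\gtrsim\sqrt m$. This length times the
covering radius of the dual lattice is at most $m/2$~\cite{Ban}. Let $\Gamma$ be
that dual lattice, scaled by a small absolute constant. Write
$\delta(x)=\dist(x,\Gamma)$, and write $\av{\cdot}$ for the average over
$\R^m/\Gamma$. Then
\begin{equation}\label{eq:flat}
\delta\le\sqrt m,\qquad
\av{f^2}-\av f^2\le m^{-1}\av{|\nabla f|^2}\quad\text{for periodic }f,
\end{equation}
the second bound by Fourier series. The median $\delta_0$ of $\delta$ satisfies
$\delta_0\gtrsim\sqrt m$, since the volume of a ball of radius $\delta_0$ is at
least half the covolume of $\Gamma$. Define
\[
\psi=\tfrac12(\delta_0^2-\delta^2)_+ .
\]
Then $\psi+|x|^2/2$ is convex, being a maximum of $|x|^2/2$ and affine
functions. Also $|\nabla\psi|\le\sqrt m$, and $\psi=0$ on half of the torus. Let
$V$ be the Voronoi cell of $0$. The set $(1-1/m)(V\cap B(0,\delta_0))$ fills at
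least $1/8$ of $V$, and on it $\psi\ge\delta_0^2/(2m)\gtrsim1$.

Apply~\eqref{eq:flat} to $f=e^{\psi/2}$. It gives
$\frac34\av{f^2}\le\av f^2\le\big(\frac12+\sqrt{\av{f^2}/2}\big)^2$, so
$\av{e^\psi}\le10$. Next let $t\in[0,1]$, and apply~\eqref{eq:flat} to
$(f-a)e^{t\psi/2}$, with $a$ chosen to make its average zero. The term with
$\nabla\psi$ can be absorbed on the left, which gives
\begin{equation}\label{eq:torus}
\min_a\av{(f-a)^2e^{t\psi}}\le\frac4m\av{|\nabla f|^2e^{t\psi}} .
\end{equation}
Let $\bar\psi_t=\av{\psi e^{t\psi}}/\av{e^{t\psi}}$. By~\eqref{eq:torus},
$\av{(\psi-\bar\psi_t)^2e^{t\psi}}\le40$. So Lax-Milgram and~\eqref{eq:torus}
give a periodic weak solution $h_t$ with
\begin{equation}\label{eq:corrector}
-\operatorname{div}(e^{t\psi}\nabla h_t)=(\psi-\bar\psi_t)e^{t\psi},\qquad
\av{|\nabla h_t|^2e^{t\psi}}\lesssim1/m .
\end{equation}

\noindent\textbf{Step 2: an envelope.}
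Let $p$ be the probability density proportional to $\prod_i1/\cosh(x_i/m)$, and
let $b=\nabla\log p$. Each factor is within a constant factor of a two-sided
exponential, so $p$ has Poincar\'e constant $O(m^2)$. Under $p$ the coordinates
of $b$ are independent, centered and bounded by $1/m$. On a Voronoi cell,
$\log p$ varies by at most $2$ and $b$ by at most $2/m$. Hence, for periodic
$F\ge0$ and periodic vector fields $\xi$,
\begin{equation}\label{eq:env}
\int Fp\asymp\av F,\qquad \int(\xi\cdot b)^2p\lesssim m^{-2}\av{|\xi|^2}.
\end{equation}
For the second bound, note that when $x,x'$ lie in the same cell,
\[
(\xi(x)\cdot b(x))^2p(x)\lesssim
\big[(\xi(x)\cdot b(x'))^2+m^{-2}|\xi(x)|^2\big]p(x').
\]
Average over $x$, integrate over $x'$, and sum over the cells.

Put $z_t=\int e^{t\psi}p$ and $q_t=e^{t\psi}p/z_t$. Then $z_0=1\le z_t\lesssim1$.
We claim that
\begin{equation}\label{eq:block}
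\Var_{q_t}f\lesssim m^2\int|\nabla f|^2q_t,\qquad
\Cov_{q_t}(f,\psi)^2\lesssim\frac1m\int|\nabla f|^2q_t .
\end{equation}
On $V$, the weight $\omega=e^{t(\delta_0^2-|x|^2)/2}$ is log-concave and
$\omega\le e^{t\psi}\le1+\omega$. A log-concave probability measure whose
support has diameter $D$ has Poincar\'e constant $O(D^2)$~\cite{Bob99}. So
$\int_V(f-a)^2\omega\lesssim m\int_V|\nabla f|^2\omega$ for some $a$. Since
$\omega\ge1$ on half of $V$, we have
$a^2|V|\lesssim\int_Vf^2+\int_V(f-a)^2\omega$. Since $\int_V\omega\le10|V|$, it
follows that
\[
\int_Vf^2e^{t\psi}\lesssim\int_Vf^2+m\int_V|\nabla f|^2e^{t\psi}.
\]
The same holds on each translate of $V$ by $\Gamma$. Multiply by the value of
$p$ at the center and sum. Taking $\int fp=0$, and using the Poincar\'e
inequality for $p$ and $e^{t\psi}\ge1$, we get the first claim.

For the second, take $\int fq_t=0$ and integrate~\eqref{eq:corrector} by parts
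against $fp$:
\[
\Cov_{q_t}(f,\psi)=\int(\nabla h_t\cdot\nabla f+f\,\nabla h_t\cdot b)\,q_t .
\]
By~\eqref{eq:corrector} and~\eqref{eq:env} with $\xi=e^{t\psi/2}\nabla h_t$, its
absolute value is
$\lesssim m^{-1/2}(\|\nabla f\|_{L^2(q_t)}+m^{-1}\|f\|_{L^2(q_t)})$. Now use the
first claim.

\medskip\noindent\textbf{Step 3: the density.}
Let $\zeta=\min_{t\in[0,1]}z_t/z_1^t$. By Step 1 and~\eqref{eq:env},
$z_1-z_{1/2}^2=\Var_p(e^{\psi/2})\gtrsim1$. As
$1/z_1\le\zeta\le z_{1/2}/\sqrt{z_1}$, the number $\zeta$ is bounded away from
$0$ and $1$. Let $K$ be the least integer with $Z:=\zeta^K\le m^{-3}$. Then
$K\asymp\log m$ and $Z\asymp m^{-3}$. In dimension $d=mK$, put
\[
\rho_t=q_t^{\otimes K},\qquad\rho=\tfrac12(\rho_0+\rho_1),\qquad
Y=\log(\rho_1/\rho_0)=\sum_{i\le K}\psi(x^{(i)})-K\log z_1 .
\]
Each $\rho_te^{|x|^2}$ is log-convex, and sums of log-convex functions are
log-convex. So $\log\rho+|x|^2$ is convex. The identity
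$\rho_0^{1-t}\rho_1^t=(z_t/z_1^t)^K\rho_t$ gives
\begin{equation}\label{eq:overlap}
\int\min(\rho_0,\rho_1)\le Z,\qquad\rho_t\le2\rho/Z .
\end{equation}

The function $Y$ is $\sqrt d$-Lipschitz, and $\mu(0\le Y\le1)\le eZ$. By the
coarea formula, $\Per(\{Y>s\})\le e\sqrt d\,Z$ for some $s\in[0,1]$. Both sides
of this cut have mass at least $1/4$, since $\int_{Y>s}\rho_0\le Z$ and
$\int_{Y\le s}\rho_1\le eZ$. Thus $\Phi\lesssim\sqrt d\,Z$, and $\Phi\le1$ for
large $m$.

To bound $\lambda_2$ from below we estimate the difference of the two means, as
in~\cite{CM}. Apply~\eqref{eq:block} in each block, then Cauchy-Schwarz
and~\eqref{eq:overlap}:
\[
\Big(\frac{d}{dt}\int f\rho_t\Big)^2=\Cov_{\rho_t}(f,Y)^2
\lesssim\frac Km\int|\nabla f|^2\rho_t\lesssim\frac K{mZ}\En(f).
\]
Therefore
\[
\Var_\mu f=\frac{\Var_{\rho_0}f+\Var_{\rho_1}f}2
+\frac14\Big(\int f\rho_1-\int f\rho_0\Big)^2
\lesssim\Big(m^2+\frac K{mZ}\Big)\En(f)\lesssim\frac K{mZ}\En(f).
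\]
So $\lambda_2\gtrsim mZ/K\gtrsim\Phi\sqrt d/K^2$. Also $\lambda_2\gtrsim d^{-2}$,
and Theorem~\ref{thm:buser} then gives $\Phi\gtrsim d^{-3}$. This proves (c).

\subsection{From Eigenvalues to Spectral Cuts}
In (a) or (c), take the product of $\rho$ with $N(0,\sigma^2)$, where
$\sigma^{-2}=\min(1,\lambda_2)/2$. This does not increase $\Phi$. Expanding in
Hermite polynomials of the new coordinate shows that this coordinate is, up to
scaling, the only fundamental eigenfunction. All its threshold cuts have
isoperimetry $\gtrsim1/\sigma$. The lower bounds proved for $\lambda_2$ above
are $O(1)$, so they hold for $\sigma^{-2}$ and hence for $\Psp^2$. \qed

\section{The Spectral Cut Theorems follow from Cheeger-Buser}\label{app:spectral}
\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Apply Lemma~\ref{lem:cheeger} below. Its $Q$ satisfies
$Q\le2\lambda_2\lesssim\Lambda$ by Theorem~\ref{thm:buser}.
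\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The function $\rho(x)e^{|x|^2/2}$ is a multiple of
$\int e^{a\cdot x-|a|^2/2}d\nu(a)$, so it is log-convex. Thus $(\rho,1)$ is
$(1,0,1)$ one-sided. The first coordinate has density at most $(2\pi)^{-1/2}$,
so cutting at its median gives $\Phi\le1$. Finally
$d+\ell\lesssim d+\log(1/\Phi)$. Apply Theorems~\ref{thm:cut}
and~\ref{thm:buser}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Suppose that each component has Poincar\'e constant at most $P$. Every
$(k+1)$-dimensional space of test functions contains a nonzero $u$ with mean
zero under each component. This $u$ has $\int u^2d\mu\le P\En(u)$, so
$\lambda_{k+1}\ge1/P$. By Theorem~\ref{thm:cut}, $\Psp\lesssim k\sqrt P\,\Lambda$.

In (a), $P=\tau^2$, and $\rho$ has the form in Corollary~\ref{cor:noise}. If
$\tau=1$ and $k<d$, then after a rotation $\rho$ is the product of a mixture
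$\rho'$ on $\R^k$ and a standard Gaussian. The isoperimetric constant of a
product is within an absolute factor of the smallest constant of its
factors~\cite{BH}. Since $\Phi(\rho')\le1$, we get $\Phi\asymp\Phi(\rho')$. Hence
$\lambda_2\le\lambda_2(\rho')\lesssim\Phi\sqrt{k+\log(1/\Phi)}$, and
Lemma~\ref{lem:cheeger} applies as before.

In (b), $\log\rho$ is $1$-Lipschitz, so $(\rho,1)$ is $(e,1,0)$ one-sided with
concave balls. The density $p$ of the first coordinate has $|p'|\le p$, so
$p\le1/2$ and $\Phi\le1$. Thus $\Lambda\lesssim\Phi$. A spherically symmetric
log-concave vector $X$ has Poincar\'e constant
$O(\mathbb E|X|^2/d)$~\cite{Bob03}, which gives $P=O(d)$.
\end{proof}

\section{Proof of the Cheeger Inequalities}\label{app:cheeger}
The arguments here are those of~\cite{Cheeger,KLLOT,Liu}. We use that
$\mu(\Omega)=1$, which is shown in Section~\ref{sec:notation}. The first bound
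below gives $\Phi^2/4\le\lambda_2$.

\begin{lem}\label{lem:cheeger}
Let $u$ be a nonconstant test function, $Q=\En(u)/\Var_\mu u$, and
$\sigma=\inf_t\Phi(\{u\ge t\})$. Then $\sigma\le2\sqrt Q$. If $\lambda_k>0$,
then also $\sigma\le16kQ/\sqrt{\lambda_k}$.
\end{lem}
\begin{proof}
Norms are in $L^2(\mu)$. Let $m$ be a median of $u$. One of $(u-m)_+$ and
$(m-u)_+$, call it $f$, is nonzero and has $\En(f)\le Q\|f\|^2$. For $t>0$ we
have $\sigma\mu(f>t)\le\int_{\{f=t\}}R\rho\,d\Hd$. The coarea formula holds for
continuous $W^{1,1}_{\rm loc}$ functions~\cite{MSZ}. So for $g\ge0$ and
$G(y)=\int_0^yg$,
\begin{equation}\label{eq:coarea}
\sigma\int G(f)\,d\mu\le\int g(f)R|\nabla f|\,d\mu\le\|g(f)\|\sqrt{\En(f)} .
\end{equation}
The choice $g(t)=2t$ proves the first bound, and also the second if $\En(f)=0$.

Otherwise let $a=2\En(f)/(k\lambda_k)$ and $t_0=0$. Given $t_{i-1}$, choose
$t_i$ so that $f_i=\dist(f,\R\setminus(t_{i-1},t_i))$ has $\|f_i\|^2=a$. If no
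finite $t_i$ does this, set $t_i=\infty$ and stop; then $\|f_i\|^2\le a$. The
$f_i$ are orthogonal in $L^2(\mu)$ and in energy, and their energies sum to at
most $\En(f)$. If $t_{2k}$ were finite, $k$ of them would have
$\En(f_i)/\|f_i\|^2\le\lambda_k/2$, which is impossible. So the process stops
within $2k$ steps.

Let $g(t)$ be the distance from $t$ to the set of finite $t_i$. Then
$\|g(f)\|^2\le2ka=4\En(f)/\lambda_k$. The $t_i$ divide $[0,y]$ into at most $2k$
pieces, and a piece of length $l$ contributes at least $l^2/4$ to $G(y)$. So
$G(y)\ge y^2/(8k)$, and~\eqref{eq:coarea} gives the second bound.
\end{proof}

\section{Proof of the One-Sided Buser Inequality}\label{app:buser}
\subsection{Notation}\label{sec:notation}
Choose a maximal set of centers $x_j\in\{R\rho>0\}$ with
$|x_i-x_j|\ge\min(R(x_i),R(x_j))/(4L)$ for $i\ne j$. If $L=0$, take one center
and read $1/L$ as $\infty$. Write $R_j,B_j,\phi_j$ for
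$R(x_j),B_{x_j},\phi_{x_j}$. On $B_j$ we have $R_j/2\le R\le3R_j/2$. So a
compact subset of $\{R>0\}$ meets only finitely many $B_j$, and there are
countably many centers. By maximality, each $x\in\{R\rho>0\}$ has
$|x-x_j|<R_j/(4L)$ for some $j$.

The set $B_j\cap\{\rho>0\}$ is convex. Its boundary is null, its interior is
$B_j\cap\Omega$, and $\phi_j$ is continuous on that interior. Hence
$\mu(\Omega)=1$, and $R\rho$ is bounded above and away from zero on compact
subsets of $\Omega$. A convex ball lies in $\Omega$. On $\Omega$ define
\[
\tr(z)=\max\{e^{\phi_j(z)}:|z-x_j|\le3R_j/(8L)\}.
\]
This function is upper semicontinuous, and $\tr\le\rho$.

Let $\Omega_j$ be the set of $x\in\Omega$ for which $j$ is the first index with
$|x-x_j|<R_j/(4L)$. For $x\in\Omega_j$, let $r=r(x)$ be the power of two in
$(R_j/4,R_j/2]$. If $|w|\le1/(4L)$, then $z=x+rw$ lies in $B_j$ and
\begin{equation}\label{eq:chart}
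r\le R(z)<6r,\qquad \tr(z)\ge e^{\phi_j(z)}\ \text{ if }z\in\Omega .
\end{equation}
For a given $z$, at most three powers of two satisfy $r\le R(z)<6r$, and their
sum is at most $2R(z)$.

Fix $M>0$ with $M\ge\max(4L,\kappa)$.
\begin{itemize}
\item A point $x\in\Omega$ is \textbf{flat} if, for all $y\in\Omega$ with
$|y-x|\le r(x)/M$, the segment $[x,y]$ lies in $\Omega$ and
\begin{equation}\label{eq:isflat}
\rho(x)^{1-t}\rho(y)^t\le e^5C\,\tr((1-t)x+ty)\qquad(0\le t\le1).
\end{equation}
\item A point $x\in\Omega_j$ is \textbf{steep} if $B_j$ is a convex ball and
there is a unit vector $v$ with
\begin{equation}\label{eq:steep}
\phi_j(x+rw)\ge\phi_j(x)+Mv\cdot w-\tfrac12\kappa^2|w|^2-2
\quad\text{whenever }|w|\le\tfrac1{4L}\text{ and }v\cdot w>0 .
\end{equation}
\end{itemize}
The pairs $(x,v)$ satisfying~\eqref{eq:steep} form a relatively closed subset of
$\Omega_j\times\mathbb S^{d-1}$. So the set $S$ of steep points is Borel, and
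the lexicographically least choice $v(x)$ is a Borel function on $S$.

\subsection{Rayleigh Quotient Bound}
We deduce the Buser inequality from three lemmas, which are proved afterwards.
In them, $A$ is any Borel set.

\begin{lem}[Dichotomy]\label{lem:dich}
Every point of $\Omega\setminus S$ is flat.
\end{lem}

\begin{lem}[Steep Mass]\label{lem:steep}
If $s\ge1$ and $M\ge32(\kappa+L\sqrt s)\sqrt{d+s}$, then
\[
\mu(A\cap S)\lesssim C\big(\Per(A)/M+e^{-s}\mu(A)\big).
\]
\end{lem}

\begin{lem}[Separation]\label{lem:sep}
For each $\epsilon>0$ there are Borel sets $E\subset A\cap\Omega$ and
$F\subset\Omega\setminus A$ such that $|x-y|>r(x)/(4M)$ for all $x\in E$ and
$y\in F$, and
\[
1-\mu(E)-\mu(F)\le\mu(A\cap S)+O(C\Per(A)/M)+\epsilon .
\]
\end{lem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:buser}]
Let $\varphi>\Phi$, and choose $A$ with $0<\mu(A)\le1/2$ and
$\Per(A)\le\varphi\mu(A)$. In this proof, define $\ell$ and $H$ with $\varphi$
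in place of $\Phi$. For an absolute constant $a\ge300$ fixed below, put
\[
M=a(H+C\varphi),\qquad s=\log(M/\varphi)\ge1 .
\]

We claim that $\mu(A\cap S)\lesssim C\varphi\mu(A)/M$. If all balls are concave,
then $S$ is empty. Otherwise it suffices to check the hypothesis of
Lemma~\ref{lem:steep}. Since $H\le\sqrt{2d}\,(\kappa+L)\ell$, we have
$(H+\varphi)/\varphi\le1+\sqrt2\,\ell e^\ell\le e^{3\ell}$. Let
$q=M/(H+\varphi)\ge300$. Then $s\le(3+\log q)\ell$, and so
\[
32(\kappa+L\sqrt s)\sqrt{d+s}\le32(3+\log q)H\le qH\le M .
\]

Apply Lemma~\ref{lem:sep} with $\epsilon=\varphi\mu(A)/M$, and write
$1-\mu(E)-\mu(F)=\delta\mu(A)$. Then $\delta\le a_0C\varphi/M\le a_0/a$, where
$a_0$ is an absolute constant independent of $a$. Fix $a\ge2a_0$. Then
$\mu(E)\ge\mu(A)/2$ and $\mu(F)\ge1/4$. Define
\[
u(y)=\sup_{x\in E}\big(1-4M|y-x|/r(x)\big)_+ .
\]
By~\eqref{eq:chart}, the term for $x$ is nonzero only where $R<6r(x)$. So $u$ is
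locally Lipschitz on $\Omega$, with $R|\nabla u|\le24M$ almost everywhere. It
equals $1$ on $E$ and $0$ on $F$, so its gradient vanishes almost everywhere on
both sets. Thus
\[
\lambda_2\le\frac{\En(u)}{\Var_\mu u}
\le\frac{(24M)^2\delta\mu(A)}{\mu(E)\mu(F)}
\lesssim CM\varphi\lesssim CH\varphi+C^2\varphi^2 .
\]
As $\varphi\downarrow\Phi$, the right side tends to $\Lambda$, including when
$\Phi=0$.
\end{proof}

\subsection{Useful Tools}
A \textbf{flow} is a finite measure $\Pi$ on absolutely continuous paths
$\gamma:[0,T]\to\Omega$, under which $\gamma_0$ and $\gamma_T$ have densities.
It has \textbf{congestion} at most $b$ if, for every Borel vector field $\xi$,
\[
\iint_0^T|\xi(\gamma_t)\cdot\dot\gamma_t|\,dt\,d\Pi(\gamma)
\le b\int_\Omega|\xi|R\tr .
\]
Only one component of the velocity is charged at each point. This saves a factor
$\sqrt d$ in Lemma~\ref{lem:steep}.

\begin{lem}[Crossing]\label{lem:cross}
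A flow of congestion at most $b$ has
$\Pi(\gamma_0\in A,\ \gamma_T\notin A)\le b\Per(A)$.
\end{lem}

The proof is in Section~\ref{sec:toolproof}. We also use the following standard
fact. It combines Brenier's theorem, McCann's change of variables formula and
the concavity of $\log\det$; see~\cite{McCann} and~\cite[Chapters 2, 4,
5]{Villani}.

\begin{thm}[Brenier, McCann]\label{thm:ot}
Let $f_0,f_1\ge0$ be compactly supported integrable functions of equal mass.
There is a map $\Theta$ pushing $f_0\,dx$ to $f_1\,dx$ whose cost
$\int|\Theta x-x|^2f_0$ is minimal among all couplings. For each $t\in[0,1]$,
the map $\Theta_t=(1-t)\,\mathrm{id}+t\Theta$ pushes $f_0\,dx$ to a density
$f_t$, and $f_t(\Theta_tx)\le f_0(x)^{1-t}f_1(\Theta x)^t$ for $f_0$-almost
every $x$.
\end{thm}

\subsection{Proofs for Steep Points}
\begin{proof}[Proof of Lemma~\ref{lem:dich}]
Let $x\in\Omega_j$, and let $y\in\Omega$ have $|y-x|\le r/M$. The segment
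$[x,y]$ lies in the convex set $B_j\cap\Omega$. If $B_j$ is a concave ball, then
\[
\phi_j((1-t)x+ty)\ge(1-t)\phi_j(x)+t\phi_j(y)-\frac{\kappa^2|x-y|^2}{8R_j^2}.
\]
The subtracted term is at most $1/8$, so $x$ is flat by~\eqref{eq:chart}.

If $B_j$ is a convex ball, then
$h(w)=\phi_j(x+rw)-\phi_j(x)+\kappa^2|w|^2/2$ is convex on a neighborhood of
$\{|w|\le1/(4L)\}$, and $h(0)=0$. Suppose first that $h\le2$ on
$\{|w|\le1/M\}$. Then $h(w)\ge-h(-w)\ge-2$ there. So $\phi_j$ oscillates by at
most $5$ on the closed ball of radius $r/M$ about $x$, and $x$ is flat.

Otherwise $h(w_0)>2$ for some $|w_0|\le1/M$. Let $g_0$ and $g_1$ be subgradients
of $h$ at $0$ and $w_0$. From $0\ge h(w_0)-g_1\cdot w_0$ we get $|g_1|>2M$. If
$|g_0|\ge M$, put $\alpha=0$. If not, put $\alpha=2M/|g_1|$. In both cases
$g=(1-\alpha)g_0+\alpha g_1$ has $|g|\ge M$, and
\[
h(w)\ge(1-\alpha)g_0\cdot w+\alpha\big(h(w_0)+g_1\cdot(w-w_0)\big)
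\ge g\cdot w-2 .
\]
So $x$ is steep, with $v=g/|g|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Let $x$ be distributed by $\mu$ restricted to $A\cap S$, and write $r=r(x)$ and
$v=v(x)$. Let $Z$ be an independent standard Gaussian vector. Keep only the
outcomes with $|Z|\le2\sqrt d$ and $v\cdot Z>0$. By Markov's inequality and
symmetry, they have total mass at least $\frac38\mu(A\cap S)$. Let $\Pi$ be the
resulting measure on the paths
\[
\gamma_t=x+rw_t,\qquad w_t=\sqrt t\,Z+tMv,\qquad0\le t\le T:=4s/M^2 .
\]
For $t>0$ we have $v\cdot w_t>0$ and $|w_t|^2\le8td+2t^2M^2\le8t(d+s)$. The
assumption on $M$ therefore gives
\[
|w_t|\le\frac{\sqrt{32s(d+s)}}M\le\frac1{4L},\qquad
\frac{\kappa^2|w_t|^2}2\le\frac{tM^2}4 .
\]
In particular the paths stay in $\Omega$, and~\eqref{eq:chart}
and~\eqref{eq:steep} apply to them.

Let $n_t$ be the density of $N(0,tI)$. At kept pairs $(x,w)$, the joint density
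of $(x,w_t)$ is
\begin{equation}\label{eq:joint}
\rho(x)n_t(w-tMv)=\rho(x)e^{Mv\cdot w}\,n_t(w)e^{-tM^2/2}
\le e^2C\,\tr(x+rw)\,n_t(w)\,e^{-tM^2/4}.
\end{equation}
The right side does not involve the direction $v$.

The velocity is $\dot\gamma_t=r\,(w_t/(2t)+Mv/2)$. For each fixed value of $r$,
change variables from $(x,w)$ to $(z,w)$ with $z=x+rw$, and use
$\int|\xi(z)\cdot w|n_t(w)\,dw\le\sqrt t\,|\xi(z)|$. Summing over the values of
$r$ allowed by~\eqref{eq:chart} gives
\[
\int|\xi(\gamma_t)\cdot\dot\gamma_t|\,d\Pi
\le2e^2C\Big(\frac1{2\sqrt t}+\frac M2\Big)e^{-tM^2/4}\int_\Omega|\xi|R\tr .
\]
Since $\int_0^\infty\big(\frac1{2\sqrt t}+\frac M2\big)e^{-tM^2/4}dt
=(\sqrt\pi+2)/M$, the congestion is at most $8e^2C/M$.

The same change of variables in~\eqref{eq:joint} shows that $\gamma_T$ has
density at most $3e^2Ce^{-s}\rho$. Every path starts in $A$, and ends either
outside $A$ or inside it. By Lemma~\ref{lem:cross},
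\[
\tfrac38\mu(A\cap S)\le8e^2C\Per(A)/M+3e^2Ce^{-s}\mu(A).\qedhere
\]
\end{proof}

\subsection{Proof of the Separation Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Choose compact sets $E_0\subset(A\cap\Omega)\setminus S$ and
$F_0\subset\Omega\setminus A$ that together omit at most $\epsilon$ of the mass
of these two sets. If either is empty, take $E=E_0$ and $F=F_0$. Otherwise, note
that $r$ takes finitely many values on $E_0$, and that all points of $E_0$ are
flat by Lemma~\ref{lem:dich}.

\medskip\noindent\textbf{Short matchings are small.}
Let $\pi$ be a measure on $E_0\times F_0$ with both marginals at most $\mu$,
concentrated on pairs with $|x-y|\le r(x)/(2M)$. We show that its mass is
$O(C\Per(A)/M)$.

For each value $r$, let $f_0,f_1\le\rho$ be the marginal densities of the part
of $\pi$ where $r(x)=r$. Let $\Theta$ be the map of Theorem~\ref{thm:ot}. By
optimality and Markov's inequality, at least $3/4$ of the mass of $f_0$ has
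$|\Theta x-x|\le r/M$. Send this mass along the segments $t\mapsto\Theta_tx$.
For each $t$ and almost every such $x$, the point $z=\Theta_tx$ satisfies
$r\le R(z)<6r$ and, by~\eqref{eq:isflat},
\[
f_t(z)\le\rho(x)^{1-t}\rho(\Theta x)^t\le e^5C\tr(z).
\]
So at time $t$ these paths have density at most
$e^5C\tr\,\mathbf 1_{\{r\le R<6r\}}$, and their speed is at most $r/M$. Summing
over $r$ gives a flow of congestion at most $2e^5C/M$. All its paths go from $A$
to the complement. By Lemma~\ref{lem:cross}, $\pi$ has mass at most
$\frac83e^5C\Per(A)/M$.

\medskip\noindent\textbf{Duality.}
Partition $E_0$ and $F_0$ into finitely many Borel cells of diameter at most
$\min_{E_0}r/(8M)$, with $r$ constant on each cell of $E_0$. Weight each cell by
its mass. Join a cell of $E_0$ to a cell of $F_0$ if they contain points $x$ and
$y$ with $|x-y|\le r(x)/(4M)$. All pairs from two joined cells then have
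$|x-y|\le r(x)/(2M)$.

By the max-flow min-cut theorem, the least weight of a vertex cover of this
bipartite graph equals the largest value of a fractional matching in which the
total at each cell is at most its weight. Given such a matching, spread the
value of each edge over the product of its two cells, in proportion to
$\mu\otimes\mu$. This produces a measure $\pi$ as above. So there is a vertex
cover of weight $O(C\Per(A)/M)$. Removing its cells from $E_0$ and $F_0$ gives
the required sets $E$ and $F$.
\end{proof}

\subsection{Proofs for Useful Tools}\label{sec:toolproof}
\begin{proof}[Proof of Lemma~\ref{lem:cross}]
We may assume that $\Per(A)<\infty$. Then $\partial A$ has locally finite $\Hd$
measure in $\Omega$. By the theorems of Federer and De Giorgi~\cite[Chapter
5]{EG}, $\mathbf 1_A\in BV_{\rm loc}(\Omega)$ and
$|D\mathbf 1_A|\le\Hd|_{\partial A}$.

Let $K\subset\Omega$ be compact, and let $G=\mathbf 1_KR\tr$. This function is
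bounded and upper semicontinuous. Let $\eta_\epsilon$ be a standard symmetric
mollifier, and $f_\epsilon=\mathbf 1_A*\eta_\epsilon$. Taking
$\xi=\mathbf 1_K\nabla f_\epsilon$ gives, for small $\epsilon$,
\[
\int_{\{\gamma\subset K\}}|f_\epsilon(\gamma_0)-f_\epsilon(\gamma_T)|\,d\Pi
\le b\int|\nabla f_\epsilon|G
\le b\int G*\eta_\epsilon\,d|D\mathbf 1_A| .
\]
Let $\epsilon\to0$. Since $f_\epsilon\to\mathbf 1_A$ almost everywhere and the
endpoints have densities, the limit of the left side is at least
$\Pi(\gamma\subset K,\ \gamma_0\in A,\ \gamma_T\notin A)$. Since
$\limsup G*\eta_\epsilon\le G\le R\rho$ at every point, the upper limit of the
right side is at most $b\Per(A)$. Each path is a compact subset of $\Omega$, so
letting $K$ exhaust $\Omega$ completes the proof.
\end{proof}

\end{document}
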